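# Fewer Circles, Same Radius: Approaching 1 − 1/e Takes $n^{7/3\pm o(1)}$ Queries on Bounded-Precision Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A birder who can visit $k$ sites inside one circle of radius $r$ faces a submodular maximization problem with a locality constraint. Xue et al. (2013) obtain the ratio $1-1/e$ on $n$ sites with $O(n^3k)$ evaluations of the objective. Their faster algorithm doubles the radius and loses a factor of three. We ask how many evaluations are needed if the radius is kept and the ratio must be $1-1/e-\varepsilon$. For monotone submodular objectives given by a value oracle, coordinates with $O(\log n)$ bits, and every sufficiently small fixed $\varepsilon>0$, the randomized query complexity is $n^{7/3}$ up to polylogarithmic factors. Our algorithm has a running time of the same order and applies to the original species coverage objective. Our lower bound is unconditional and uses general submodular objectives. It shows that this planar constraint forces superquadratically many queries, with an exponent set by point–line incidences.

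## 1 Introduction

Citizen science projects depend on giving volunteers tasks that they enjoy. For *eBird*, Xue et al. (2013) proposed recommending a few nearby sites at which a birder can expect to see many species. Their problem `(k,r)-BestPlaces` takes a set $P$ of $n$ distinct locations in the plane and asks to

$$\text{maximize } f(S),\quad\text{subject to } |S|\le k \text{ and } S \text{ lies in a closed disk of radius } r.$$

Their objective, the expected number of species observed, is monotone and submodular, and their guarantees use only these properties. We let $f$ be any monotone submodular function with $f(\emptyset)=0$, accessed by queries for its value on arbitrary sets. We write $OPT$ for the optimum.

Their algorithm `EnumAllCircles` runs the greedy algorithm (Nemhauser, Wolsey, and Fisher 1978) on $O(n^2)$ circles. It makes $O(n^3k)$ queries, and it took about 19 hours on their large instance. Their alternative, `EnumHexagonCircles`, uses $O(n)$ circles, but it has radius $2r$ and ratio $\frac13(1-1/e)$. This suggests a question: *how much of the enumeration is unavoidable if we keep the radius and almost all of the ratio?*

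We show that about $n^{4/3}$ passes over the locations are necessary and sufficient.

- For each fixed $\varepsilon>0$, a randomized algorithm attains ratio $1-1/e-\varepsilon$ with $n^{7/3}B^{O_\varepsilon(1)}$ queries, where $B$ is the bit length of the coordinates and the radius (Theorem 2.1).
- For some absolute $\varepsilon_0>0$, every randomized algorithm with ratio $1-1/e-\varepsilon_0$ needs $\Omega(n^{7/3}/\log^{16/3}n)$ queries, even when $B$ and $k$ are $O(\log n)$ (Theorem 3.1).

In particular, no method that makes only a linear number of greedy calls can keep both the radius and the ratio for general submodular objectives.

To our knowledge, the best previous bound at this ratio was $O(n^3\log(1/\varepsilon))$, obtained by using stochastic greedy (Mirzasoleiman et al. 2015) inside `EnumAllCircles`. Work on placing a region has mostly omitted the cardinality constraint. Feng et al. (2016) place rectangles under submodular scores. Gusain, Rahul, and Subramanian (2025) place a disk covering nearly the maximum number of colors in near-linear time.

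One could also move a disk through the plane and maintain a solution dynamically. This is efficient at ratio $1/2-\varepsilon$ (Lattanzi et al. 2020), but Chen and Peng (2022) show that ratio $0.584$ needs $\Omega(n/k^3)$ queries per update. Theirs is the closest lower bound that we know. It hides a matching, which quadratically many queries can recover. To go beyond quadratic we hide a triple of positions.

Section 2 describes the algorithm and Section 3 the hard instances. The proofs are in the appendix.

## 2 Upper Bound: Probing Ladders of Centers

Assume that $r$ and all coordinates are fractions of $B$-bit integers. Since the locations are distinct, $B=\Omega(\log n)$. Arithmetic on oracle values has unit cost.

**Theorem 2.1.** *For every fixed $\varepsilon>0$, a randomized algorithm returns a feasible set of value at least $(1-1/e-\varepsilon)OPT$ with probability at least $1-1/n$. Its number of queries and its additional running time are both $n^{7/3}B^{O_\varepsilon(1)}$.*

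For the species objective with $m$ species, each query we make takes $O(m)$ time. The total is then $mn^{7/3}B^{O_\varepsilon(1)}$, compared with $O(mkn^3)$ in the worst case for `EnumAllCircles`.

Scale so that $r=1$, and let $D_a$ be the closed unit disk centered at $a$. A set satisfies the locality constraint exactly when its disks have a common point. Throughout this section and its proofs, constants may depend on $\varepsilon\in(0,1/2)$.

### Ladders

Put $L=2^{\lceil 2/\varepsilon\rceil}+2$. A *ladder* is any sequence of points $p_1,\dots,p_L$. For $1\le i<L$, its $i$-th *gap* is the set of locations

$$G_i=\{a:\ D_a\ni p_1,\dots,p_i\ \text{ or }\ D_a\ni p_{i+1},\dots,p_L\}.$$

Let $\alpha(a)$ be the largest $i\in\{0,\dots,L\}$ with $p_1,\dots,p_i\in D_a$. Let $\beta(a)$ be the smallest $i\in\{1,\dots,L+1\}$ with $p_i,\dots,p_L\in D_a$. Given a target $v>0$, call $S$ *good* if $|S|\le k$ and $f(S)\ge(1-1/e)(1-\varepsilon)v$.

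Algorithm 1 is a branching form of threshold greedy (Badanidiyuru and Vondrák 2014), with a threshold like that of Chen and Peng (2022).

> **Data:** A ladder and a target $v$.
> **Result:** A feasible good set, or a list of marked gaps.
>
> 1. Grow a tree of sets from the root $\emptyset$. Good sets are not expanded.
> 2. From any other set $S$, run two separate scans of the locations, one by decreasing $\alpha$ and one by increasing $\beta$. A scan adds each location whose marginal value to its current set is at least $\tau=((1-\varepsilon)v-f(S))/k$.
> 3. A scan stops when it has gained at least $\varepsilon v/2$ or its set has size $k$. That set becomes a child of $S$. A scan that never stops yields no child.
> 4. For each good set, let $\alpha^*$ be the least $\alpha$ among its locations added by scans of the first kind ($L$ if there are none). Let $\beta^*$ be the greatest $\beta$ among those added by scans of the second kind ($1$ if there are none).
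> 5. If $\beta^*\le\alpha^*$, return that set. Otherwise mark gap $\alpha^*$, if it exists.
>
> **Algorithm 1:** `Probe`.

**Proposition 2.2.** *`Probe` makes a constant number of scans. Either it returns a feasible good set, or it leaves some gap unmarked and no unmarked gap contains a set $O$ with $|O|\le k$ and $f(O)\ge v$.*

### Slabs

A *lens* is a nonempty intersection of two disks. Short lenses are what prevent one ladder from serving many centers.

**Proposition 2.3.** *Among $n$ distinct unit disks, every family of pairwise disjoint lenses has size $O(n^{4/3})$.*

Related counts concern lenses with non-overlapping boundary arcs (Agarwal et al. 2004; Marcus and Tardos 2006). Our proof follows the crossing method of Székely (1997).

We first localize by a shifting argument (Hochbaum and Maass 1985). Fix $\lceil1/\varepsilon\rceil$ pairwise nonparallel rational unit vectors. Choose a rational $\gamma\in(0,1/2]$ so that no vector of length at most one has inner product exceeding $1-2\gamma$ in absolute value with two of them. We try each of these vectors as the $x$-axis and tile the plane by closed squares of side $\gamma^2/2$. For a square $Q$ with center $c$ and $x$-range $J$, keep only

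$$P_Q=\{a\in P:\ |a-c|\le2,\ |a_x-c_x|\le1-\gamma\}.$$

Call $a\in P_Q$ *lower* if $a_y\le c_y$, and *upper* otherwise. The boundary of $D_a$ that faces $Q$ is the graph over $J$ of

$$g_a(x)=a_y\pm\sqrt{1-(x-a_x)^2},$$

with the plus sign for lower locations.

The $x$-projections of the lenses of $P_Q$ are closed intervals, and disjoint intervals come from disjoint lenses. By Proposition 2.3, $O(|P_Q|^{4/3})$ numbers therefore stab all these intervals. Each such number in $J$, and each remaining subinterval of $J$, is called a *slab*.

### Candidates

Gaps are cut out by Boolean combinations of $L$ unit disks, so they form a range space of bounded VC-dimension. Hence there is a constant $s$ with the following property (Haussler and Welzl 1987). Every weighted set of locations contains an $s$-tuple such that any gap containing the tuple contains at least a $1-\varepsilon$ fraction of the weight.

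A *vertex* is a point of $Q$ at which two of the circles of $P_Q$ or sides of $Q$ meet. A *candidate* is a vertex $z$ together with a tuple in $P_Q^s$ whose disks all contain $z$. It belongs to the slab containing the abscissa of $z$. A gap *contains* a candidate if it contains every entry of its tuple.

Candidates $C_0,\dots,C_L$ determine a ladder by any of $s+1$ *rules*:

- Rule $0$ takes $p_i$ to be the vertex of $C_i$.
- Rule $j\in\{1,\dots,s\}$ takes $p_i$ to be the point with the same abscissa on the graph of $g_a$, where $a$ is the $j$-th entry of $C_0$.

**Proposition 2.4.** *There is an $M=B^{O(1)}$ such that every list of $M$ candidates from one slab, with repetitions allowed, has members $C_0,\dots,C_L,C'_1,\dots,C'_{L-1}$ in distinct places with the following property. For some rule, the $i$-th gap of the ladder determined by $C_0,\dots,C_L$ contains $C'_i$ for every $i$.*

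Put $\pi=1/((s+1)M^{2L})$. Algorithm 2 samples and eliminates candidates, in the spirit of Clarkson (1995).

> **Data:** $P$, $f$, $k$ and $\varepsilon$.
> **Result:** The best feasible set found.
>
> Let $v$ range over a geometric grid of ratio $1-\varepsilon$ covering $[(1-\varepsilon)^3v_0,\ kv_0]$, where $v_0=\max_af(\{a\})$. For each $v$, each axis, each square with $P_Q\ne\emptyset$, and each slab:
>
> 1. Let $V$ be the set of candidates of the slab.
> 2. Draw $C_0,\dots,C_L$ independently and uniformly from $V$, and draw a uniform rule. Run `Probe` on the resulting ladder and the locations $P_Q$.
> 3. If it returns a set, record the set and leave the slab. Otherwise delete from $V$ every candidate contained in an unmarked gap.
> 4. Repeat steps 2 and 3 until $V$ is empty, for at most $\lceil\pi^{-1}\ln(n|V_0|)\rceil$ rounds, where $V_0$ is the initial $V$.
>
> **Algorithm 2:** `SampleLadders`.

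## 3 Lower Bound: Hiding an Incidence

**Theorem 3.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every large $n$ there are $n$ locations and a radius, with $B=O(\log n)$, and a value $k=O(\log n)$, on which every randomized algorithm needs $\Omega(n^{7/3}/\log^{16/3}n)$ queries if it attains ratio $1-1/e-\varepsilon_0$ with probability at least $2/3$ for every monotone submodular $f$.*

We start from the grid of Elekes (2002). Its *lines* are the pairs $(p,q)\in[N]\times[N^2]$, its *points* are the pairs $(i,j)\in[N]\times[2N^2]$, and incidence means $j=pi+q$. The set $I$ of incidences has size $N^4$. We add one *hub* $h$ and $N^3$ *free positions*. Lines, points, the hub and the free positions are together called *positions*. We write $a$ for a line, $b$ for a point and $c$ for a free position.

**Proposition 3.2.** *For large $N$ and any $w$, each position can be represented by a cluster of $w$ locations, with $B=O(\log(Nw))$, so that for a suitable radius $r$:*

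1. *for $(a,b)\in I$ and any $c$, one disk of radius $r$ covers the clusters $h,a,b,c$;*
2. *no such disk meets the clusters $h,a,a'$ for distinct lines $a,a'$;*
3. *no such disk meets the clusters $a,b,b'$ for distinct points $b,b'$ incident to $a$.*

The embedding bends lines into parabolas, as in Valtr (2005).

Let $4$ divide $k$, and let $w\ge k$. A *key* is a triple $(a^*,b^*,c^*)$ with $(a^*,b^*)\in I$, so there are $N^7$ keys. Given a key, we *hide* $k/4$ locations in each of the clusters $h,a^*,b^*,c^*$. The hidden set is feasible.

**Proposition 3.3.** *There are absolute constants $0<\eta<1/40$, $\delta>0$ and $\ell>1$ with the following property. There is a set function $f_0$, and for every key and hidden set there is a monotone submodular $f$ with $f(\emptyset)=0$, such that:*

1. *the hidden set has $f$-value $1-\eta^2$;*
2. *every feasible $S$ has $f_0(S)\le1-1/e-\eta/8$;*
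3. *$f(S)=f_0(S)$ unless $|S|\le\ell k$ and $S$ either meets all three clusters $a^*,b^*,c^*$ or has more than $\delta k$ hidden locations.*

Greedy succeeds on any disk that covers the optimum, so the function must always offer it a slightly better step. We arrange that this step leads to the hub, then to a line, then to an incident point, and only then to $c^*$. A wrong choice earns its reward by conflicting with the key, and such rewards vanish on feasible sets. The hidden set itself is concealed by the smoothing technique of Mirrokni, Schapira, and Vondrák (2008) and Vondrák (2013).

## 4 Conclusions

For $B=O(\log n)$ and each fixed $\varepsilon\le\varepsilon_0$, the query complexity of `(k,r)-BestPlaces` at ratio $1-1/e-\varepsilon$ is $n^{7/3}$ up to polylogarithmic factors. The exponent is the same when coordinates may have $n^{o(1)}$ bits.

These results are asymptotic. The constant $\varepsilon_0$ is tiny, the exponent of $B$ is very large, and we report no experiments. We leave open the complexity for arbitrary real coordinates and for ratio exactly $1-1/e$. We also leave open whether the explicit species objective, which the lower bound does not cover, admits a faster algorithm.

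## A Appendix

### Proof of Proposition 2.2

Each location added to a current set $T$ has marginal value at least $((1-\varepsilon)v-f(T))/k$. So each addition multiplies the deficit $(1-\varepsilon)v-f(T)$ by at most $1-1/k$, and every set of size $k$ in the tree is good. Every child that is not good has gained at least $\varepsilon v/2$. The depth is thus at most $\lceil2/\varepsilon\rceil$, and there are at most $L-2$ good sets. Each marks at most one of the $L-1$ gaps. A returned set is feasible because all its disks contain $p_{\alpha^*}$.

Suppose $O\subseteq G_i$, $|O|\le k$ and $f(O)\ge v$. Consider a node $S$ that is not good. We claim that the first scan stops at a location with $\alpha\ge i$, or the second stops at a location with $\beta\le i+1$.

Otherwise, let $S'$ and $S''$ be their current sets after all such locations have been examined. Then
$$f(S'\cup S'')\le f(S')+f(S'')-f(S)<f(S)+\varepsilon v.$$
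Every member of $O$ was examined by one of the scans, so its marginal value to $S'\cup S''$ is less than $\tau$. Hence $f(O)<f(S)+\varepsilon v+k\tau=v$, a contradiction.

Following such children from the root, we reach a good set with $\alpha^*\ge i$ and $\beta^*\le i+1$. If it is not returned, then $\alpha^*=i$ and gap $i$ is marked. □

### Counting Lenses: Proof of Proposition 2.3

Replace each lens by an inclusion-minimal lens inside it. For a lens $D_a\cap D_b$, write $|a-b|=2\cos\varphi$. The lens contains an arc of angle $2\varphi$ of $\partial D_a$, so only $O(n)$ of our lenses have $\varphi>30^\circ$. Discard them. After a rotation and at the cost of a factor of three, we may assume that each $b-a$ is within $30^\circ$ of the upward direction and that all centers have distinct abscissae. Let $m$ lenses remain.

Dilate the arc $\partial D_a\cap D_b$ by a factor of two about $a$, and call the result the *window* of $(a,b)$. It lies on the top $120^\circ$ arc $A_a$ of the circle of radius two about $a$. Different windows on $A_a$ are disjoint. The point $b$ is the midpoint of the window's chord. The *connector* of $(a,b)$ is the vertical segment from $b$ up to $A_a$. It ends in the window and lies in the window's convex hull. Its length is at most $1/2$, because $b_y-a_y\ge2\cos^2 30^\circ=3/2$.

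**Claim.** *If $A_{a'}$ meets the connector of $(a,b)$ and $a'\ne a$, then the circle of radius two about $a'$ meets the window.*

Suppose it does not. The window cannot be strictly inside this circle, since the connector would be too. So it is strictly outside, and $D_{a'}$ misses $D_q$ for every $q$ in the window.

These disks $D_q$ cover $D_b\setminus D_a$. To see this, put $a$ at the origin and let $v_\pm$ be the corners of the lens. A point of $D_b\setminus D_a$ has norm in $(1,3]$. If it lies in the cone spanned by $v_\pm$, it belongs to $D_q$ for the $q$ on the same ray. The line through $0$ and $v_+$ cuts off a minor segment of $D_b$, with chord from $v_+$ to $(1+2\cos2\varphi)v_+$. This segment lies in the disk having that chord as a diameter, and hence in $D_{2v_+}$. The same holds for $v_-$.

Therefore $a'\ne b$, and $D_{a'}\cap D_b$ is contained in $D_a\cap D_b$ and misses $v_+$. Every vertical chord below $A_{a'}$ of the radius-two circle has length at least two, so $|a'-b|\le2$. Thus $D_{a'}\cap D_b$ is a strictly smaller lens, contradicting minimality. This proves the claim.

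Form a graph on the centers. For each $a$, join $b$ to $b'$ if the windows of $(a,b)$ and $(a,b')$ are consecutive on $A_a$. Draw this edge along the two connectors and the arc between them. There are at least $m-n$ edges.

The graph is simple. If $a$ and $a'$ both produced the edge $bb'$, then $a,a',b,b'$ would be four distinct points at pairwise distances at most two, by the restriction on directions. Some three of any four points form an angle of at least $90^\circ$, and the unit disks about those three then have a common point. That point lies in two of our lenses, which is impossible.

Now count intersecting pairs of edges with no common endpoint. Such edges come from different $a,a'$, and their connectors are disjoint. The radius-two circles about $a$ and $a'$ meet at most twice. By the claim, each of $A_a,A_{a'}$ meets at most two connectors of the other. Each pair $a,a'$ thus accounts for $O(1)$ intersecting pairs, and the total is $O(n^2)$.

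A simple graph with $n$ vertices and $E\ge4n$ edges has $\Omega(E^3/n^2)$ such pairs in any drawing. This is the crossing lemma in the form that follows from the Hanani–Tutte theorem; see Pach and Tóth (2000). Degenerate drawings are covered too, since disjoint edges stay disjoint under a small perturbation. Hence $m=O(n^{4/3})$. □

### Finding Ladders: Proof of Proposition 2.4

Put $K=\gamma^{-3}$. On $J$ we have $\sqrt{1-(x-a_x)^2}\ge\gamma$, so $|g_a'|\le1/\gamma$ and $1\le|g_a''|\le K$. We use three facts, together with their mirror images.

- **(F1)** In the rectangle $J\times[c_y-\gamma,c_y+\gamma]$, the disk of a lower location is given by $y\le g_a(x)$, and that of an upper location by $y\ge g_a(x)$.
- **(F2)** If $a,a'$ are lower and $\Delta=a_x-a'_x\ge0$, then $\Delta\le(g_a-g_{a'})'\le K\Delta$.
- **(F3)** If $a$ is lower, $b$ is upper, and $g_a\ge g_b$ at a point of a slab, then $g_a\ge g_b$ throughout the slab on at least one side of that point.

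The first two follow from the bounds just stated. For the third, $g_a(x)\ge g_b(x)$ holds exactly on the part of the projection of $D_a\cap D_b$ that lies in $J$. If (F3) failed, this projection would lie strictly inside the slab and would not be stabbed.

**Chains and antichains.** At the cost of a factor $2^s$, assume that the $j$-th entries of all candidates have the same type, lower or upper, for each $j$. Write $z_C=(x_C,y_C)$ for the vertex of $C$. Define $C\prec_jC'$ if $x_C<x_{C'}$ and the $j$-th disk of each misses the vertex of the other.

This relation is transitive. Suppose entry $j$ is lower, and write $g_C$ for its boundary function. If $C\prec_jC'$, then $g_{C'}-g_C$ is negative at $x_C$ and positive at $x_{C'}$, so it is increasing by (F2). If also $C'\prec_jC''$, then
$$g_C(x_{C''})<g_{C'}(x_{C''})<y_{C''},\qquad g_{C''}(x_C)<g_{C'}(x_C)<y_C.$$

Label each candidate by the lengths of the longest $\prec_j$-chains ending at it. If no chain has length $m$, then at least $M/(2m)^s$ candidates share a label and are incomparable in every $\prec_j$. It therefore suffices to handle an antichain of constant size and a chain of length $m=B^{O(1)}$.

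**A large antichain.** For each pair of candidates and each $j$, the $j$-th disk of one contains the vertex of the other. This also holds for equal abscissae, by (F1). Ramsey's theorem with $2^s$ colors gives a sequence $C_0,W_1,\dots,W_{2L-1}$ such that, for each $j$, either every $j$-th disk contains all later vertices or every $j$-th disk contains all earlier ones. Take $C_i=W_{2i-1}$, $C_i'=W_{2i}$ and rule $0$.

**A long chain.** Let the chain be in $\prec_j$. By reflection, assume that entry $j$ is lower. Write $g_C$ for its boundary function and $a_C$ for the abscissa of its center. Both $x_C$ and $a_C$ strictly increase along the chain. The graphs of $g_C$ and $g_{C'}$ cross once, between $x_C$ and $x_{C'}$.

All these abscissae are algebraic numbers of degree at most two and height $2^{O(B)}$. Nonzero differences between them are thus at least some $\Delta_{\min}=2^{-O(B)}$. This is our only use of bounded precision in this proof.

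For each upper entry $d$, with boundary function $g_{C,d}$, put
$$\kappa_d(C)=|g_C'(x_C)-g_{C,d}'(x_C)|\le2/\gamma.$$
By keeping a $B^{-O(1)}$ fraction of the chain, we may assume for each $d$ that either $\kappa_d\le\Delta_{\min}/8$ throughout, or $\kappa_d$ varies by a factor of at most two.

Let $\xi=1/(100K)$, and split the chain at its median. On each side, keep an $\Omega(B^{-2})$ fraction whose distances from the median vary by a factor of at most $1+\xi$, both in $x_C$ and in $a_C$. By averaging, one of these two sets contains a candidate $V$ such that, for at least half of the candidates $C$ in the other set, the crossing of $g_V$ and $g_C$ is at least as close to $x_V$ as to $x_C$. Set $V$ aside and continue with that half. In both coordinates, the diameter of the half is at most $\xi$ times its distance from $V$.

Perform this step $2(2L+s)$ times, which is possible for a suitable $m=B^{O(1)}$. Let $C_0$ be a candidate remaining at the end, and translate so that $x_{C_0}=0$. At least $2L+s$ of the candidates set aside lie on one side of $C_0$, say the right. Call them $V_1,V_2,\dots$ in the order chosen, and put $\rho_i=x_{V_i}$ and $\Delta_i=a_{V_i}-a_{C_0}$. Then:

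- $\rho_{i+1}\le\xi\rho_i$ and $\Delta_{i+1}\le\xi\Delta_i$;
- $g_{V_i}$ crosses $g_{C_0}$ in $[\rho_i/2,\rho_i]$.

Let $\Gamma$ be the graph of $g_{C_0}$ over the slab. It is at or above $z_{C_0}$ and below $z_{V_1}$ at their respective abscissae. Its slope is at most $1/\gamma$ in absolute value, so it stays in the rectangle of (F1).

**Claim.** *For all but at most $s$ indices $i\ge2$, every disk of $V_i$ meets $\Gamma$ over $[\rho_i/4,2\rho_i]$.*

Write $V,\rho,\Delta$ for $V_i,\rho_i,\Delta_i$. Each lower disk contains the point of $\Gamma$ below $z_V$. Suppose that the disk of an upper entry $d$ misses $\Gamma$ at both $\rho/4$ and $2\rho$. Put $u=g_V-g_{V,d}$. Then $u(\rho)\ge0$ and $2\le-u''\le2K$. At the two missed points we have $u<g_V-g_{C_0}$, so (F2) gives
$$u(\rho/4)<-\Delta\rho/4,\qquad u(2\rho)<2K\Delta\rho. \tag{1}$$

Since $u(\rho/4)<0\le u(\rho)$, fact (F3) gives $u(\rho_{i-1})\ge0$. Let $\theta=u'(\rho/4)$. From $u''\le-2$ and $u(\rho_{i-1})>u(\rho/4)$ we get
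$$\theta>\rho_{i-1}-\rho/4\ge8K\rho.$$
Consequently $\theta/2\le u'\le\theta$ on $[\rho/4,2\rho]$, and in particular $\theta/2\le\kappa_d(V)\le\theta$. Together with $u(\rho)\ge0$, the inequalities (1) now give $\Delta\rho/4<\theta\rho$ and $\theta\rho/2<2K\Delta\rho$. Thus
$$\Delta_i/8<\kappa_d(V_i)<4K\Delta_i.$$
This is impossible if $\kappa_d\le\Delta_{\min}/8$. Otherwise $\kappa_d$ varies by a factor of at most two, while successive $\Delta_i$ differ by a factor of at least $100K$. So it holds for at most one $i$ per entry $d$, which proves the claim.

Take $2L-1$ of the candidates for which the claim holds, and name them $W_1,\dots,W_{2L-1}$ from left to right. Use $C_i=W_{2i-1}$, $C_i'=W_{2i}$ and rule $j$. Every disk of $C_i'$ meets $\Gamma$ between $p_i$ and $p_{i+1}$. By (F2) or (F3), it contains all of $\Gamma$ on one side of that meeting point. Hence $G_i$ contains $C_i'$. □

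### Proof of Theorem 2.1

**A candidate that is never deleted.** Assume $OPT>0$. Let $O$ be optimal, and let $z^*$ lie in all its disks. Order $O$, and give each member the weight of its marginal value to its predecessors. The total weight is $OPT$. By submodularity, the value of any subset is at least its weight.

For a given axis, let $Q$ be a square containing $z^*$. Any $o\in O\setminus P_Q$ has $|o_x-z_x^*|>1-2\gamma$, which holds for at most one axis. So for some axis, $O\cap P_Q$ has weight at least $(1-\varepsilon)OPT$. Fix this axis and square.

Choose a tuple in $(O\cap P_Q)^s$ by the defining property of $s$. Any gap containing it contains a subset of $O$ of value at least $(1-\varepsilon)^2OPT$. The disks of the tuple have a common point in $Q$. The lexicographically least such point is a vertex, since no circle has a vertical tangent in $Q$. We obtain a candidate $C^*$.

As $v_0\le OPT\le kv_0$, some target satisfies $(1-\varepsilon)^3OPT\le v\le(1-\varepsilon)^2OPT$. For this target, Proposition 2.2 shows that $C^*$ is never deleted.

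**Progress.** Consider one round in the slab of $C^*$. Let $\mu_i$ be the fraction of $V$ contained in gap $i$ of the sampled ladder. Apply Proposition 2.4 to $M$ independent samples from $V$, and take a union bound over the $(s+1)M^{2L}$ or fewer choices of places and rule. By symmetry of the samples,
$$\mathbb E\Big[\min_i\mu_i\Big]\ \ge\ \mathbb E\Big[\prod_i\mu_i\Big]\ \ge\ \pi.$$

An unsuccessful probe leaves a gap unmarked. If we regard $V$ as empty after a success, its expected size therefore shrinks by a factor of $1-\pi$ in each round. After the last round it is nonempty with probability at most $1/n$. Only a success can remove $C^*$. So with probability at least $1-1/n$ we find a feasible set of value at least $(1-1/e)(1-\varepsilon)^4OPT$. Rescaling $\varepsilon$ gives the stated ratio.

**Cost.** There are $O(n^{s+2})$ candidates, so each slab has $B^{O(1)}$ rounds. Each round makes $O(|P_Q|)$ queries, and there are $O(|P_Q|^{4/3})$ slabs. Each location belongs to $O(1)$ sets $P_Q$, and there are $O(\log n)$ targets. The total is $n^{7/3}B^{O(1)}$ queries.

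We keep $V$ implicitly. Classify the locations by which of the slab's previous ladder points their disks contain. There are $B^{O(1)}$ such points. The classes correspond to cells of the arrangement of unit circles about them, so there are $B^{O(1)}$ classes. Whether a candidate survives depends only on the classes of its entries.

One plane sweep of the slab computes, for each vertex and class, the number of disks of that class containing the vertex. It takes $(|P_Q|+X)B^{O(1)}$ time, where $X$ counts intersections between pairs of boundary curves over the slab. The number of survivors with a given vertex is a sum of $B^{O(1)}$ products of these counts. We can thus sample a vertex, then a tuple of classes, and then the entries, within the same time bound.

The values of $X$ sum to $O(|P_Q|^2)$ over all slabs. The slabs themselves are found by greedily stabbing $O(|P_Q|^2)$ intervals. The running time follows. □

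### Proof of Proposition 3.2

Put $t=1/(100N)$ and $\lambda=N^{-20}$. For a line $(p,q)$ and a point $(i,j)$, define
$$\sigma=\frac{q-N^2p}{2},\qquad \tau=tp,\qquad u=\frac{t}{i+N^2},\qquad v=ju.$$
Incidence implies $v=2\sigma u+\tau$. We also have $|\sigma|\le N^3$, $\tau\le1/100$ and $\tau-u^2\ge t/2$. Distinct lines have $|\sigma-\sigma'|\ge1/2$. Distinct points on one line have $|u-u'|\ge1/(400N^5)$.

Place the hub at the origin and every free position at $(0,-1)$. Place lines and points at
$$a=\big(2\lambda\sigma,\ -2+\lambda^2(\sigma^2+\tau)\big),\qquad b=\big(2\lambda u,\ \lambda^2(v-u^2)\big).$$
For an incident pair with midpoint $z$, expansion gives
$$|a-b|^2=4+\lambda^4(u-\sigma)^4,\qquad |z|^2=1-2\lambda^2(\tau-u^2)+O(\lambda^4N^{12})<1.$$
So $h,a,b$ and all free positions are within $1+\lambda^3$ of $z$.

Now consider a disk of radius $1+3\lambda^3$. If it contains two points at distance $d$, the squared distance from its center to their midpoint is at most $1+7\lambda^3-d^2/4$.

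- Since $|a|^2\ge4-4\lambda^2\tau$, a disk containing $h$ and $a$ has its center within $\lambda/8$ of $a/2$. For distinct lines these midpoints are at least $\lambda/2$ apart.
- A disk containing an incident pair $a,b$ has its center within $3\lambda^{3/2}$ of their midpoint. For distinct points on $a$ these midpoints are at least $\lambda/(400N^5)>6\lambda^{3/2}$ apart.

Finally, take $r=1+2\lambda^3$ and replace each position by $w$ rational locations within distance $\lambda^3$ of it, all distinct. □

### Building the Objective: Proof of Proposition 3.3

Let $x\ge0$ have one coordinate per position, and let $|x|$ be the sum of its coordinates. Write $\partial_*=\partial_h+\partial_{a^*}+\partial_{b^*}+\partial_{c^*}$.

**Rewards.** Define $U_0=1$ and
$$U_1=x_h,\quad U_2=x_h\sum_ax_a,\quad U_3=x_h\sum_{(a,b)\in I}x_ax_b,\quad U_4=x_hx_{a^*}x_{b^*}x_{c^*}.$$
With $I(a)$ denoting the points incident to $a$, define
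$$Z=x_h\Big(1+\sum_bx_b\Big)\sum_{\{a,a'\}}x_ax_{a'}\ +\ x_h\sum_ax_a\sum_{\{b,b'\}\subseteq I(a)}x_bx_{b'},$$
where the pairs consist of distinct positions. By Proposition 3.2, $Z$ vanishes when $x$ is supported on the positions met by a feasible set. Also
$$\partial_*Z\ \ge\ x_h\Big(1+\sum_bx_b\Big)\sum_{a\ne a^*}x_a\ +\ x_hx_{a^*}\sum_{b\in I(a^*)\setminus\{b^*\}}x_b.$$
We have $\partial_*U_1=1$, $\partial_*U_2\ge x_h$, $\partial_*U_3\ge x_hx_{a^*}$ and $\partial_*U_4\ge x_hx_{a^*}x_{b^*}$. Therefore
$$\partial_*(U_j+Z)\ge U_{j-1}\qquad(j=1,2,3,4). \tag{2}$$

Fix a smooth nondecreasing $\phi$ with $\phi(t)=t/12$ on $[0,1]$ and $\phi(t)=1/6$ for $t\ge3$. Put
$$R_0=\sum_{j=1}^3\phi(48^jU_j)+4\cdot48^3Z,\qquad R=R_0+4\cdot48^3U_4.$$
The function $R_0$ does not depend on the key, and $R_0\le1/2$ whenever $Z=0$.

We claim that $\partial_*R\ge4$ everywhere. Every term of $R$ is nondecreasing. If $j\le3$ is the first index with $U_j\le48^{-j}$, then (2) gives $\partial_*R\ge48^jU_{j-1}/12\ge4$. If there is no such index, then (2) gives $\partial_*R\ge4\cdot48^3U_3\ge4$.

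**A smooth objective.** For small $\eta$, set $\ell=3\ln(1/\eta)+2$ and
$$\Lambda=(1-\eta)|x|+\eta R,\qquad F=1-e^{-\Lambda}.$$
Define $F_0$ in the same way from $R_0$. We have $\partial_*\Lambda\ge4$. For $i\in\{h,a^*,b^*,c^*\}$, put
$$q_i=4e^{-\Lambda}\frac{\partial_i\Lambda}{\partial_*\Lambda},\qquad d_i=\partial_iF-q_i.$$
Then $d_i\ge0$ and $F+\frac14\sum_iq_i=1$.

Each partial derivative of $R$ of order at most four is bounded by a fixed polynomial in $|x|$, independently of $N$. So on $|x|\le\ell$, as $\eta\to0$, the first partials of $\Lambda$ tend uniformly to $1$ and its partials of orders two to four tend uniformly to $0$. Fix $\eta<1/40$ small enough that, on this domain and for all choices of coordinates,
$$\partial F\ge0,\quad \partial\partial F\le0,\quad q_i\ge0,\quad \partial q_i\le0,\quad \partial\partial q_i\ge0. \tag{3}$$
From now on, implicit constants depend only on $\eta$.

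**Planting the hidden set.** Introduce four more variables $y_i\in[0,1/4]$. In $x+y$, they are added to the four corresponding coordinates of $x$. We work on the domain $|x|+|y|\le\ell$.

Given a small $\zeta>0$, choose $0<\delta<\zeta/2$ and a smooth $\chi$ with values in $[0,1]$ such that
$$\chi=1\text{ on }[0,\delta],\qquad \chi=0\text{ on }[\zeta,\infty),\qquad |t\chi'(t)|,\ |t^2\chi''(t)|\le\zeta.$$
A fixed smooth step function of $\ln(t/\delta)/\ln(\zeta/\delta)$ has these properties when $\delta$ is small enough. Choose also a smooth concave nondecreasing $\mu$ with $\mu(t)=t$ on $[0,\delta]$ and $\mu\le2\delta$. Define
$$H_1=1-\sum_i\big(\tfrac14-y_i\big)q_i(x)+\sum_i\mu(y_i)d_i(x),$$
$$E=F(x+y)-F(x)-\sum_iy_i\,\partial_iF(x).$$
For $|y|\le\delta$ we have $H_1+\chi(|y|)E=F(x+y)$.

We show that the first partials of $H_1+\chi(|y|)E$ are at least $-O(\zeta)$ and its second partials are at most $O(\zeta)$.

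- For derivatives of $H_1$ involving only $x$, this follows from (3) and $\mu\le2\delta$.
- We have $\partial H_1/\partial y_i=(1-\mu'(y_i))q_i+\mu'(y_i)\partial_iF$. This is nonnegative and nonincreasing in $x$ by (3). It is nonincreasing in $y_i$ because $d_i\ge0$, and it does not depend on the other $y$ variables.
- The term $\chi E$ is supported on $|y|\le\zeta$. By Taylor's theorem, $E$ and its first and second $x$-derivatives are $O(|y|^2)$, while $\partial_yE$ and $\partial_x\partial_yE$ are $O(|y|)$. Also $\partial_y\partial_yE\le0$ by (3). The product rule and the bounds on $\chi'$ and $\chi''$ give the assertion for $\chi E$.

Let $\psi(t)=(2\ell+1)t-t^2$, so that $\psi'\ge1$ and $\psi''=-2$ on $[0,\ell]$. For a suitable constant $C$ depending only on $\eta$, the function
$$H=H_1+\chi(|y|)E+C\zeta\,\psi(|x|+|y|)$$
has nonnegative first partials and nonpositive second partials.

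**The set functions.** For a set $S$, let $ky$ count its hidden locations by position, and let $kx$ count its other locations by position. For $|S|\le\ell k$, define
$$f(S)=\min\{1-\eta^2,\ H(x,y)\},$$
$$f_0(S)=\min\{1-\eta^2,\ F_0(x+y)+C\zeta\,\psi(|S|/k)\}.$$
Both functions equal $1-\eta^2$ on larger sets. The function $f_0$ depends on neither the key nor the hidden set.

The signs of the derivatives make $f$ monotone and submodular on sets of size at most $\ell k$. If $(\ell-1)k\le|S|\le\ell k$, then $|x|\ge3\ln(1/\eta)$, and so
$$H(x,y)\ge H(x,0)\ge F(x)\ge1-\eta^2.$$
Thus $f$ is constant on all sets of size at least $(\ell-1)k$. Monotonicity and submodularity can be checked by adding one or two elements, so both hold globally. Clearly $f(\emptyset)=0$.

The hidden set has $x=0$ and all $y_i=1/4$, so $H\ge1$ there. This proves part 1.

A feasible set has $|x+y|\le1$ and $Z(x+y)=0$. Hence
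$$f_0(S)\le1-e^{-1+\eta/2}+O(\zeta)\le1-1/e-\eta/8$$
once $\zeta$ is fixed small enough. This proves part 2.

If $|y|\le\delta$ and $U_4(x+y)=0$, then $H_1+\chi E=F(x+y)=F_0(x+y)$. This proves part 3. □

### Proof of Theorem 3.1

Take $k=4\lceil\log_2N\rceil$ and
$$w=\big\lceil k\,2^{\ell/\delta}N^{7/(\delta k)}\big\rceil=O(\log N).$$
There are $\Theta(N^3\log N)$ locations. Adding distant locations of zero marginal value gives every large $n$, with $N^3=\Theta(n/\log n)$.

Choose the key uniformly, and then choose the hidden set uniformly. Fix a set $S$ with $|S|\le\ell k$. It meets all three clusters of at most $(\ell k)^3$ keys. Any $j$ specified locations are all hidden with probability at most $(k/w)^j$. By part 3 of Proposition 3.3,
$$\Pr[f(S)\ne f_0(S)]\ \le\ \frac{(\ell k)^3}{N^7}+2^{\ell k}\Big(\frac kw\Big)^{\delta k}=O\Big(\frac{k^3}{N^7}\Big).$$
On larger sets the two functions agree.

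Fix the random bits of an algorithm that makes at most $T$ queries, and run it on $f_0$. Its queries and its output form at most $T+1$ fixed sets. Except with probability $O((T+1)k^3/N^7)$, the functions $f$ and $f_0$ agree on all of them. In that event the run on $f$ is identical. Its output is then infeasible or has value at most
$$1-1/e-\eta/8\ <\ (1-1/e-\eta/10)(1-\eta^2)\ =\ (1-1/e-\eta/10)\,OPT.$$
Set $\varepsilon_0=\eta/10$. Success with probability $2/3$ requires
$$T=\Omega(N^7/k^3)=\Omega\big(n^{7/3}/\log^{16/3}n\big).\qquad\square$$
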